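\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\vol}{vol}

\begin{document}

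\title{Exact controllability and minimal time for infinitely many linear control systems on the cylinder with a common control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By means of a moment problem modulo one, we study the system $\dot x=u$, $\dot y_k=\rme^{\alpha_kx}-1 \pmod 1$, $k\geq1$, in which one measurable control $|u|\leq\rho$ drives infinitely many copies of the linear control system on the cylinder. We find a necessary and sufficient condition on the gains $\alpha_k$ for exact controllability. For positive separated gains with $\alpha_k\sim\alpha k$, we compute the critical time at which the reachable part of a fiber passes from measure zero to nonempty interior. For $\alpha_k=k$ and end points in the fiber $x=0$, this time is $(2\log5)/\rho$. In that case the whole fiber is reached at most $0.88\rho^{-1/3}$ later, an order that is sharp as $\rho\to0$, and below the critical time the number of cylinders that a weak control can steer is given asymptotically by an integer Chebyshev constant.
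\end{abstract}

\section{Introduction}

The minimal-time problem asks how fast a control system can be taken from one state to another. If several systems have to obey the same control, the answer can only grow with their number. For infinitely many systems, it is not even clear that a prescribed state can be reached.

A linear control system, LCS, on a Lie group has a drift whose flow consists of automorphisms, and invariant control vector fields \cite{AT}. Its projections to homogeneous spaces are models for a large class of nonlinear systems \cite{Jouan}. On the cylinder $\R\times\R/\Z$, a homogeneous space of the solvable group of dimension two, an LCS satisfying the rank condition can be written as
\begin{equation}\label{one}
\dot x=\alpha u,\qquad \dot{[y]}=\rme^x-1,\qquad u\in[-\rho,\rho],
\end{equation}
with a {\it gain} $\alpha\neq0$. Ayala, Da Silva and Torreblanca \cite{AST} showed that its minimal-time controls switch at most once, and that some pairs of points are joined by two optimal trajectories. They decide between the candidates by asking which of two functions first takes an integer value, a step they call a race to $\Z$.

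We ask how long this race lasts when many cylinders, with distinct gains $\alpha_1,\alpha_2,\ldots$, share the control and must all finish together. Their axial coordinates necessarily move in proportion, and we take them to be $\alpha_kx$. The task is then to prescribe $x$ and all the angles $[y_k]$. It turns out that the time can stay bounded as the number of cylinders grows, so that infinitely many angles are prescribed exactly, in finite time, by one bounded measurable control. Theorem \ref{criterion} shows that this happens if and only if the finite subsets of the gains satisfy a bound on their logarithmic energy.

For positive separated gains with $\alpha_k/k\to\alpha\in(0,\infty)$, Theorem \ref{critical} gives the critical time between any two fibers. When both end points lie over $x=0$, it is
$$T^*=\frac{2\log5}{\alpha\rho}.$$
Almost no target is reached by time $T^*$, an open set of targets is reached by any later time, and all targets are reached by time $(1+o(1))T^*$ as $\rho\to0$. The constant has an arithmetic origin: $\rme^{\alpha x}$ has to sweep an interval of logarithmic capacity one, that is, of length four, and the cheapest one is $[1,5]$. For $\alpha_k=k$ and the same end fibers, Theorems \ref{window} and \ref{number} describe the transition as $\rho\to0$. It is completed after a delay of exact order $\rho^{-1/3}$. The number of cylinders that can be steered in time $\tau/\rho$ is of order $\log(1/\rho)$, of order $\rho^{-2/3}$, or infinite, according as $\tau$ is smaller than, equal to, or larger than $2\log5$.

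These results belong to the control of ensembles \cite{LK,BCR,ABS}. For infinite ensembles one usually aims at approximate controllability, since compactness of reachable sets obstructs exact controllability \cite{BMS}. The closest model we know is that of Agrachev, Baryshnikov and Sarychev \cite[Section 5]{ABS}, who characterize the approximate controllability of $\dot x=u$, $\dot y=v$, $\dot z^\theta=f^\theta(x)v$ by a moment method. In our setting the obstruction disappears because the fiber is itself compact. The dependence of $T^*$ on the density of the gains recalls Ingham's theorem \cite{Ingham}, and logarithmic capacity was used by Olshevsky \cite{Ol} to bound the control energy of discrete-time linear systems.

On the arithmetic side, the role of length four for integer polynomials goes back to Hilbert and Fekete \cite{Hilbert,Fekete}. We refer to \cite{BE} for the integer Chebyshev problem, to \cite{KN} for recent capacity thresholds obtained by computing volumes, and to \cite{Bost} for lattices of infinite rank. Volume bounds and rounding in a triangular basis are standard in that subject, and we borrow both. We have not found the controllability criterion or the critical time in the literature.

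Section 2 introduces the system and states the classical results we use. Section 3 describes trajectories by the time they spend at each level, makes some reductions, and ends with the example of one cylinder. Section 4 begins with the sequence of approximation errors that decides the race, and then proves the main theorems.

\section{Preliminaries}

\subsection{Linear control systems with a common control}

Let $\Lambda=\{\alpha_1,\alpha_2,\ldots\}$ be an infinite set of distinct nonzero real numbers. Put $\alpha_0=0$ and $e_k(x)=\rme^{\alpha_kx}$. If the copies of (\ref{one}) with gains $\alpha_k$ receive the same control, the differences $x_k/\alpha_k-x_1/\alpha_1$ are constant. On the invariant set where they vanish, the first $n$ copies form the system
$$\dot x=u,\qquad \dot{[y_k]}=e_k(x)-1\quad(1\leq k\leq n),\qquad u\in[-\rho,\rho],\eqno(\Sigma_n)$$
on $\CC_n=\R\times\T^n$, where $\T=\R/\Z$. We allow $n=\infty$. The torus $\T^n$ carries the product topology and the Haar probability measure, denoted by $\meas$. Controls are measurable functions, and {\it controllable} means that every point can be steered exactly to every other in finite time.

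For finite $n$, $\Sigma_n$ is again an LCS on a homogeneous space. Let $A=\mathrm{diag}(\alpha_1,\ldots,\alpha_n)$ and give $\R\times\R^n$ the product $(x,y)*(x',y')=(x+x',y+\rme^{xA}y')$. The field $(1,0)$ is left-invariant, and the flow of $(0,(\rme^{xA}-\mathrm{Id})(1,\ldots,1))$ consists of automorphisms. Passing to the quotient by $\{0\}\times\Z^n$ gives $\Sigma_n$.

\subsection{Polynomials, moments and lattices}

We write $\|\cdot\|_I$ for the supremum norm on a compact interval $I$, and $|I|$ for its length. The intervals in this subsection are nondegenerate.

\begin{enumerate}
\item[\bf(P1)] {\it Chebyshev's inequalities.} The least norm on $J$ of a monic polynomial of degree $n\geq1$ is $2(|J|/4)^n$. If $J'$ is the dilate of $J$ about its center by $s\geq1$, then $\|P\|_{J'}\leq(s+\sqrt{s^2-1})^{n}\|P\|_J$ whenever $\deg P\leq n$.

\item[\bf(P2)] {\it Tur\'an's lemma} \cite{Naz}. There is an absolute constant $A_1$ such that, if $I\subset I'$ and $p(x)=\sum_{j=0}^kc_j\rme^{\lambda_jx}$, then
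$$\|p\|_{I'}\leq \rme^{|I'|\max_j|\lambda_j|}\left(A_1|I'|/|I|\right)^k\|p\|_I.$$

\item[\bf(P3)] {\it Moment spaces} \cite{KS,Sk,DS}. Let $\MC_n$ be the set of vectors $(c_1,\ldots,c_n)$, $c_k=\int z^kd\nu$, where $\nu\geq0$ has mass $m>0$ on a fixed interval of length $L$. If $k=1$, or if $(c_1,\ldots,c_{k-1})$ is interior to $\MC_{k-1}$, the possible values of $c_k$ fill an interval $[c_k^-,c_k^-+w_k]$. Writing $c_k=c_k^-+p_kw_k$, the point $(c_1,\ldots,c_k)$ is interior to $\MC_k$ exactly when $0<p_k<1$. With $B$ the beta function,
$$w_1=mL,\qquad w_{k+1}=Lp_k(1-p_k)w_k,\qquad \vol\MC_n=m^nL^{n(n+1)/2}\prod_{k=1}^nB(k,k).$$

\item[\bf(P4)] {\it The integer Chebyshev constant} \cite{Hilbert,Fekete,BE}. The sequence
$$\min\{\|P\|_J:\ 0\neq P\in\Z[z],\ \deg P\leq n\}^{1/n}$$
converges to its infimum $t_\Z(J)$. If $|J|<4$, then $|J|/4\leq t_\Z(J)\leq\sqrt{|J|/4}$. The constant is monotone in $J$, and by (P1) it is continuous in the end points of $J$.

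\item[\bf(P5)] {\it The flatness theorem} \cite{KL}. There is an absolute constant $A_2$ such that a convex body $K\subset\R^n$ satisfies $K+\Z^n=\R^n$ whenever $\max_K\langle v,\cdot\rangle-\min_K\langle v,\cdot\rangle>A_2n^2$ for all $v\in\Z^n\setminus\{0\}$.
\end{enumerate}

\section{Minimal-time trajectories on $\CC_n$}

Fix $x_0,x_1\in\R$, and define
$$\RC_n(T)=\{y\in\T^n:\ (x_0,0)\mbox{ can be steered to }(x_1,y)\mbox{ in time at most }T\},$$
$$T_n=\inf\{T\geq0:\ \RC_n(T)=\T^n\}\in[0,\infty].$$
A trajectory is determined by its first component, which is an arbitrary $\rho$-Lipschitz path $x:[0,t]\to\R$ from $x_0$ to $x_1$. Its {\it occupation measure} $\mu$ is the image of Lebesgue measure on $[0,t]$. The duration is the mass of $\mu$, and the final angles are the classes modulo one of
$$Y_k(\mu)=\int(e_k-1)\,d\mu.$$

\subsection{The possible occupation measures}

Assume $x_0\leq x_1$. For $I=[a,b]\supset[x_0,x_1]$, put
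$$\sigma_I=\frac1\rho\left(2\cdot{\bf1}_I-{\bf1}_{[x_0,x_1]}\right)dx\qquad\mbox{and}\qquad \ell(I)=2(b-a)-(x_1-x_0).$$
The mass of $\sigma_I$ is $\ell(I)/\rho$.

\begin{lemma}\label{occ}
The occupation measures of the $\rho$-Lipschitz paths from $x_0$ to $x_1$ with range $I$ are exactly the measures $\sigma_I+\nu$, where $\nu\geq0$ is a finite measure on $I$.
\end{lemma}

\begin{proof}
Such a path crosses each open subinterval $J$ of $(a,x_0)$ or $(x_1,b)$ at least twice, and each open subinterval $J$ of $(x_0,x_1)$ at least once. A crossing takes time at least $|J|/\rho$. Hence $\mu\geq\sigma_I$.

Conversely, given $\nu$, let
$$s(\xi)=\frac{\xi-a}{\rho}+\nu([a,\xi]),\qquad x(t)=\min\{\xi\in I:\ s(\xi)\geq t\}\quad(0\leq t\leq s(b)).$$
This is a nondecreasing $\rho$-Lipschitz path from $a$ to $b$. Since $x(t)\leq\xi$ if and only if $t\leq s(\xi)$, its occupation measure is $\rho^{-1}{\bf1}_Idx+\nu$. It remains to precede it by a descent from $x_0$ to $a$ and follow it by a descent from $b$ to $x_1$, both with $u=-\rho$.
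\end{proof}

\subsection{Reductions and remarks}

\begin{itemize}
\item[\bf(A)] There is no loss in starting with zero angles and assuming $x_0\leq x_1$.

Indeed, translations of $\T^n$ preserve the system, and reversing a path preserves its occupation measure.

\item[\bf(B)] Every reachable point is reached by a minimal-time trajectory, and $T_\infty=\sup_{n<\infty}T_n$.

By the Arzel\`a--Ascoli theorem, $\RC_n(T)$ is compact and equals $\bigcap_{T'>T}\RC_n(T')$, also for $n=\infty$. This gives the first claim, and shows that $\RC_n(T)=\T^n$ if and only if $T\geq T_n$. The second claim holds because the sets $\RC_n(T)$ are the projections of the compact set $\RC_\infty(T)$. Thus $T_n$ is the supremum of the minimal times between points of the two fibers.

\item[\bf(C)] For finite $n$, piecewise constant controls give the same sets $\RC_n(T)$.

By Carath\'eodory's theorem, $\nu$ can be replaced by a finitely supported measure with the same mass and the same $Y_1,\ldots,Y_n$. The control built in Lemma \ref{occ} is then piecewise constant, with values in $\{-\rho,0,\rho\}$. So our results on finitely many cylinders also hold for the class of controls used in \cite{AST}.
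\end{itemize}

To bound $\meas\RC_n(T)$, we will project to finitely many coordinates and use that reduction modulo one does not increase volume.

\begin{example}\label{single}
Let $n=1$, $\alpha_1=1$ and $x_0=x_1=0$. Resting at $x=0$ does not move the angle, so we may consider paths of duration exactly $T$. They form a convex set and satisfy $|x(t)|\leq\rho\min\{t,T-t\}$. Therefore $Y_1$ fills the interval between its values on the two paths $\pm\rho\min\{t,T-t\}$. This interval has length $\frac4\rho(\cosh\frac{\rho T}2-1)$, and so
$$T_1=\frac2\rho\,\mathrm{arccosh}\left(1+\frac\rho4\right).$$
\end{example}

\section{The main results}

\subsection{A race to $\Z^\infty$}

For a nondegenerate compact interval $I$ and $k\geq1$, let
$$d_k(I)=\min\left\{\|p\|_I:\ p\in e_k+\mathrm{span}(e_0,\ldots,e_{k-1})\right\}>0.$$
By duality, this number measures how far $Y_k$ can be moved without changing the duration or $Y_1,\ldots,Y_{k-1}$. The next two lemmas show that the race is won if $d_k(I)$ grows exponentially, and lost if it decays exponentially and the gains grow at most linearly.

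\begin{lemma}\label{win}
Let $I\supset[x_0,x_1]$ satisfy $\sum_k1/d_k(I)<\infty$. Then
$$T_\infty\leq\frac{\ell(I)}\rho+\frac12\sum_{k\geq1}\frac1{d_k(I)},$$
and $\RC_\infty(T)$ has nonempty interior for every $T>\ell(I)/\rho$.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, there are signed measures $\psi_k$ on $I$, of total variation $1/d_k(I)$, with $\int e_kd\psi_k=1$ and $\int e_jd\psi_k=0$ for $0\leq j<k$. Fix numbers $s_k\in(0,\frac12]$. For $|t_k|\leq s_k$, the measure
$$\nu=\sum_{k\geq1}\left(s_k|\psi_k|+t_k\psi_k\right)$$
is nonnegative and has mass $\sum s_k/d_k(I)$. Moreover,
$$Y_k(\sigma_I+\nu)=t_k+\sum_{1\leq j<k}c_{kj}t_j+c_k,$$
where the coefficients do not depend on $t$. If $s_k=\frac12$, then, whatever $t_1,\ldots,t_{k-1}$ are, we can choose $t_k$ so that $Y_k$ lies in any given class modulo one. Taking all $s_k=\frac12$ and applying Lemma \ref{occ} proves the bound.

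Now take $s_k=\varepsilon$ for $k\leq N$ and $s_k=\frac12$ for $k>N$. Choosing $N$ large and then $\varepsilon$ small, the mass of $\nu$ is less than $T-\ell(I)/\rho$. The map $(t_1,\ldots,t_N)\mapsto(Y_1,\ldots,Y_N)$ is an affine bijection of $\R^N$, so the first $N$ angles cover a nonempty open set $U\subset\T^N$. The remaining angles can be chosen freely. Hence $\RC_\infty(T)\supset U\times\T\times\T\times\cdots$.
\end{proof}

\begin{lemma}\label{lose}
Assume $|\alpha_k|=O(k)$ and $\limsup d_k(I)^{1/k}<1$. For every $T>0$, the set of points $([Y_k(\mu)])_{k\geq1}$, where $\mu\geq0$ is supported in $I$ and has mass at most $T$, has measure zero in $\T^\infty$.
\end{lemma}

\begin{proof}
Choose $p_k=e_k+\sum_{0\leq j<k}c_{kj}e_j$ with $\|p_k\|_I\leq Cq^k$, where $0<q<1$. Applying (P2) to the convex hull of $I\cup\{0\}$, we find $H\geq1$ such that $|p_k(0)|\leq H^k$ for all $k\geq1$. We have
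$$Z_k:=Y_k(\mu)+\sum_{1\leq j<k}c_{kj}Y_j(\mu)=\int p_k\,d\mu-p_k(0)\mu(I).$$
Fix $n$ and split $[0,T]$ into at most $1+T(H/q)^n$ intervals of length at most $(q/H)^n$. While $\mu(I)$ stays in one of them, each $Z_k$ with $k\leq n$ stays in an interval of length $(2CT+1)q^k$. The linear map $(Y_1,\ldots,Y_n)\mapsto(Z_1,\ldots,Z_n)$ has determinant one. The measure of our set is therefore at most
$$\left(1+T(H/q)^n\right)(2CT+1)^nq^{n(n+1)/2},$$
which tends to zero.
\end{proof}

We say that the gains are {\it positive and separated, with gap $\gamma>0$}, if $\alpha_{k+1}-\alpha_k\geq\gamma$ for all $k\geq0$. The next proof exchanges the exponents one at a time, with integral operators of the kind used by von Golitschek in his proof of M\"untz's theorem \cite{vG}.

\begin{proposition}\label{cap}
Let the gains be positive and separated, with $\alpha_k/k\to\alpha\in(0,\infty)$. For $I=[a,b]$, $a<b$,
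$$\lim_{n\to\infty}d_n(I)^{1/n}=c(I):=\frac{\rme^{\alpha b}-\rme^{\alpha a}}4.$$
\end{proposition}

\begin{proof}
Fix $n$, and put $h=\alpha_n/n$ and $\beta_j=jh$, so that $\beta_0=\alpha_0$ and $\beta_n=\alpha_n$. Let $d_n^*$ be defined like $d_n(I)$, with the exponents $\beta_j$. By (P1) in the variable $z=\rme^{hx}$,
$$d_n^*=2\left(\frac{\rme^{hb}-\rme^{ha}}4\right)^n.$$
For $1\leq j<n$, define an operator on the continuous functions on $I$ by
$$V_jf(x)=f(x)+(\alpha_j-\beta_j)\int_x^b\rme^{\beta_j(x-s)}f(s)\,ds.$$
Its norm is at most $1+|\alpha_j-\beta_j|/\beta_j\leq\max\{\alpha_j/\beta_j,\beta_j/\alpha_j\}$. With $D=d/dx$, it satisfies $(D-\beta_j)V_jf=(D-\alpha_j)f$ for smooth $f$. Put
$$F_n=\prod_{j=1}^{n-1}\max\left\{\frac{\alpha_j}{\beta_j},\frac{\beta_j}{\alpha_j}\right\},\qquad G_n=\prod_{j=0}^{n-1}q_j,\qquad q_j=\frac{\alpha_n-\alpha_j}{\beta_n-\beta_j}.$$
Let $p$ attain $d_n(I)$, and let $g=V_{n-1}\cdots V_1p$. Since differential operators with constant coefficients commute,
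$$\prod_{j=0}^{n-1}(D-\beta_j)\,g=\prod_{j=0}^{n-1}(D-\alpha_j)\,p=\prod_{j=0}^{n-1}(\alpha_n-\alpha_j)\,e_n.$$
Thus $g-G_ne_n$ is a combination of the functions $\rme^{\beta_jx}$, $0\leq j<n$, and $G_nd_n^*\leq\|g\|_I\leq F_nd_n(I)$. Exchanging the two sets of exponents gives the other half of
$$F_n^{-1}G_nd_n^*\leq d_n(I)\leq F_nG_nd_n^*.$$

Since $h\to\alpha$, it remains to show that $\log F_n$ and $\log G_n$ are $o(n)$. First,
$$0\leq\log F_n\leq\sum_{j=1}^{n-1}\left|\log\frac{\alpha_j}{j\alpha}\right|+n\left|\log\frac h\alpha\right|=o(n).$$
Next, fix $\varepsilon\in(0,1)$. As $\max_{j\leq n}|\alpha_j-\beta_j|=o(n)$, we have $q_j\to1$ uniformly for $j\leq(1-\varepsilon)n$. For the other indices we use $\gamma/h\leq q_j\leq n/(n-j)$. Therefore
$$\limsup_{n\to\infty}\frac{|\log G_n|}n\leq\varepsilon\log\frac\alpha\gamma+\int_0^\varepsilon\log\frac1s\,ds,$$
and the right-hand side tends to zero with $\varepsilon$.
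\end{proof}

\subsection{Controllability and minimal-time trajectories}

In this subsection the gains are arbitrary distinct nonzero real numbers. For a nonempty finite set $S\subset\Lambda$, put
$$M_S=\max_{\lambda\in S}|\lambda|\qquad\mbox{and}\qquad W(S)=\sum_{\lambda,\lambda'\in S,\ \lambda<\lambda'}\log\frac{3M_S}{\lambda'-\lambda}.$$

\begin{theorem}\label{criterion}
For every $\rho>0$, the following are equivalent:
\begin{enumerate}
\item The system $\Sigma_\infty$ is controllable.
\item For some $x_0,x_1$ and $T$, the set $\RC_\infty(T)$ has positive measure.
\item There is $C$ such that $W(S)\leq C\,(1+M_S)\,\#S$ for every nonempty finite $S\subset\Lambda$.
\item For all $x_0,x_1$, we have $T_\infty=\sup_{n<\infty}T_n<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 4 implies 1. Also 1 implies 2, since then the sets $\RC_\infty(T)$, $T=1,2,\ldots$, cover $\T^\infty$.

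\smallskip
{\it 2 implies 3.} Let $\kappa=\meas\RC_\infty(T)>0$ and $X=|x_0|+\rho T$. Let $S=\{\lambda_1<\cdots<\lambda_s\}$ and $M=M_S$. For a path of duration at most $T$, consider the function $y(\lambda)=\int(\rme^{\lambda x}-1)d\mu(x)$. By the mean value theorem for divided differences,
$$\left|y[\lambda_1,\ldots,\lambda_{k+1}]\right|\leq T\rme^{MX}\frac{X^k}{k!}\leq\frac{T\rme^{4MX}}{(3M)^k},\qquad 0\leq k<s.$$
The linear map taking the values $y(\lambda_i)$ to these divided differences is triangular, with determinant $\prod_{i<j}(\lambda_j-\lambda_i)^{-1}$. Projecting to the coordinates in $S$, we get
$$\kappa\leq\left(2T\rme^{4MX}\right)^s\prod_{i<j}\frac{\lambda_j-\lambda_i}{3M}=\left(2T\rme^{4MX}\right)^s\rme^{-W(S)}.$$
Taking logarithms gives 3.

\smallskip
{\it 3 implies 4.} We renumber the gains, which does not change $T_\infty$, so that Lemma \ref{win} applies. The positive constants $C_i$ depend only on $\Lambda$.

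Each term of $W(S)$ is at least $\log\frac32$, so $\#S=O(1+M_S)$. In particular, bounded subsets of $\Lambda$ are finite, $r_0=\frac12\min_{\lambda\in\Lambda}|\lambda|$ is positive, and
\begin{equation}\label{count}
\#\{\lambda\in\Lambda:\ |\lambda|\leq r\}\leq C_1r\qquad\mbox{for all }r>0.
\end{equation}

We first cut $\Lambda$ into blocks. Let
$$U(R)=\sum_{\lambda\in\Lambda,\ |\lambda|\leq R}\log\frac R{R-|\lambda|}\in[0,\infty].$$
Each gain with $|\lambda|\leq2r$ contributes at most $\frac1r\int_0^{2r}\log\frac{2r}s\,ds=2$ to the mean of $U$ over $(r,2r)$. By (\ref{count}), we can thus choose $R_j\in(2^{j-1}r_0,2^jr_0)$ with $U(R_j)\leq4C_1R_j$, for every $j\geq1$. Put $R_0=r_0$, so that $U(R_0)=0$. Then $R_j<R_{j+1}\leq4R_j$, and the finite sets
$$\Lambda_j=\{\lambda\in\Lambda:\ R_j<|\lambda|\leq R_{j+1}\},\qquad j\geq0,$$
partition $\Lambda$.

We next order each block. By 3 and averaging, every nonempty $S\subset\Lambda_j$ contains an element $\lambda$ with
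$$\sum_{\lambda'\in S\setminus\{\lambda\}}\log\frac{R_j}{|\lambda-\lambda'|}\leq\frac{2W(S)}{\#S}\leq C_2R_j.$$
Apply this to $S=\Lambda_j$, place the element obtained last, and repeat with what remains. Now number $\Lambda$ block after block. Suppose that $\alpha_k\in\Lambda_j$, and write $R=R_j$. If $\alpha_i$ lies in an earlier block, then $|\alpha_k-\alpha_i|\geq R-|\alpha_i|$. Combining the bound on $U(R)$, the last inequality and (\ref{count}), we obtain
\begin{equation}\label{order}
k\leq C_3R,\qquad |\alpha_k|>R,\qquad \max_{i\leq k}|\alpha_i|\leq4R,\qquad \prod_{i=0}^{k-1}\frac{|\alpha_k-\alpha_i|}R\geq\rme^{-C_3R}.
\end{equation}

Finally, let $Ef(x)=f(x+1/R)$ and $\Delta=\prod_{i=0}^{k-1}(E-\rme^{\alpha_i/R})$. The operator $\Delta$ annihilates $e_0,\ldots,e_{k-1}$. For $p\in e_k+\mathrm{span}(e_0,\ldots,e_{k-1})$ and $x\in\R$, (\ref{order}) gives
$$(1+\rme^4)^k\|p\|_{[x,x+C_3]}\geq|\Delta p(x)|=\rme^{\alpha_kx}\prod_{i=0}^{k-1}\left|\rme^{\alpha_k/R}-\rme^{\alpha_i/R}\right|\geq\rme^{\alpha_kx-4k-C_3R}.$$
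Hence $\|p\|_{[x,x+C_3]}\geq\rme^{\alpha_kx-C_4R}$. For $x=(C_4+1)\,\mathrm{sign}\,\alpha_k$, the right-hand side is at least $\rme^R\geq\rme^{k/C_3}$. Consequently $d_k(I)\geq\rme^{k/C_3}$ for all $k$, whenever $I\supset[-C_4-1,C_4+1+C_3]$. Lemma \ref{win}, applied to such an interval containing $x_0$ and $x_1$, gives 4.
\end{proof}

\begin{example}\label{gains}
If distinct gains differ by at least $\gamma$, then for $\#S=s$,
$$W(S)\leq\sum_{j=0}^{s-1}\log\frac{(3M_S/\gamma)^j}{j!}\leq\frac{3M_Ss}\gamma,$$
and $\Sigma_\infty$ is controllable. Together with (\ref{count}), this shows that $\alpha_k=k^p$, $p>0$, gives a controllable system if and only if $p\geq1$.

Separation is not necessary. For $\Lambda=\{k,k+\varepsilon_k:\ k\geq1\}$ with $0<\varepsilon_k\leq\frac12$, the system is controllable if and only if $\log(1/\varepsilon_k)=O(k)$. Necessity follows by taking $S=\{k,k+\varepsilon_k\}$. Conversely, in $S=\{\lambda_1<\cdots<\lambda_s\}$ each consecutive pair contributes $O(M_S)$ to $W(S)$. The other pairs satisfy $\lambda_j-\lambda_i\geq(j-i)/6$ and are estimated as above.
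\end{example}

\begin{corollary}
Under the conditions of Theorem \ref{criterion}, any two points of $\CC_\infty$ are joined by a minimal-time trajectory. For every $x_0$ and almost every $y\in\T^\infty$, there are uncountably many minimal-time trajectories from $(x_0,0)$ to $(x_0,y)$, and no piecewise constant control joins these points.
\end{corollary}

\begin{proof}
Existence follows from (B). The end point of a control with $N$ constant pieces depends smoothly on $2N$ parameters, so these end points project to a null subset of $\T^{2N+1}$. Hence almost every $y$ is reached by no piecewise constant control.

For such a $y$, let $\sigma_{[a,b]}+\nu$ be the occupation measure of a minimal-time trajectory. Then $\nu((a,b))>0$, since otherwise Lemma \ref{occ} would give a piecewise constant control. Along the route $x_0\to a\to b\to x_0$, the ascent covers $[a,b]$ once, and so do the two descents together. For $0\leq s\leq1$, use the construction of Lemma \ref{occ} to spend $s\nu$ on the ascent and $(1-s)\nu$ on the descents. These trajectories have the same occupation measure. They are distinct, because the time spent in $(a,b)$ during the ascent is strictly increasing in $s$.
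\end{proof}

\subsection{The critical time}

\begin{theorem}\label{critical}
Let the gains be positive and separated, with $\alpha_k/k\to\alpha\in(0,\infty)$. For $x_0\leq x_1$, put
$$b^*=\max\left\{x_1,\ \frac1\alpha\log\left(\rme^{\alpha x_0}+4\right)\right\},\qquad \ell^*=2b^*-x_0-x_1,\qquad T^*=\frac{\ell^*}\rho.$$
Then:
\begin{enumerate}
\item If $T\leq T^*$, the set $\RC_\infty(T)$ has measure zero.
\item If $T>T^*$, the set $\RC_\infty(T)$ has nonempty interior.
\item The time $T_\infty$ is finite, and $\rho T_\infty\to\ell^*$ as $\rho\to0$.
\end{enumerate}
In particular, $T^*=(2\log5)/(\alpha\rho)$ when $x_0=x_1=0$.
\end{theorem}

\begin{proof}
Consider a path of duration at most $T^*$, with range $I=[a,b]$. If $c(I)<1$, then $I$ lies in a nondegenerate interval $I'$ with rational end points and $c(I')<1$. By Proposition \ref{cap} and Lemma \ref{lose}, the final angles of all such paths lie in a countable union of null sets.

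Suppose that $c(I)\geq1$. Translating $I$ to the right by $x_0-a$ does not decrease $c(I)$, so $b+x_0-a\geq b^*$. This means that $\ell(I)\geq\ell^*$, and Lemma \ref{occ} forces $\mu=\sigma_I$. Since $Y_k(\sigma_I)$ is a smooth function of $(a,b)$, the final angles of these paths project to a null subset of $\T^3$. This proves 1.

For $b>b^*$, the interval $I=[x_0,b]$ satisfies $c(I)>1$ and $\ell(I)=\ell^*+2(b-b^*)$. By Proposition \ref{cap}, Lemma \ref{win} applies to $I$. Taking $b$ close to $b^*$ gives 2. Moreover,
$$\ell^*\leq\rho T_\infty\leq\ell(I)+\frac\rho2\sum_{k\geq1}\frac1{d_k(I)},$$
where the series converges and does not depend on $\rho$. Letting $\rho\to0$ and then $b\to b^*$ gives 3.
\end{proof}

\begin{corollary}\label{gap}
Let $x_0=x_1=0$, and let the gains be positive and separated with gap $\gamma$. Then $\RC_\infty(T)$ has nonempty interior whenever $\rho T>(2\log5)/\gamma$, and $\limsup_{\rho\to0}\rho T_\infty\leq(2\log5)/\gamma$. The constant is attained for $\alpha_k=\gamma k$. If in addition $\alpha_k/k\to\infty$, it can be replaced by $0$.
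\end{corollary}

\begin{proof}
Coordinate projections are open and onto, so it suffices to apply Theorem \ref{critical} to a larger set of gains. Each interval $((k-1)\gamma,k\gamma]$ contains at most one gain. Adding the midpoints of the empty ones gives a separated sequence with $\alpha=\gamma$. If $\alpha_k/k\to\infty$, fix $A\geq3$ and add instead the positive multiples of $A$ at distance at least $1$ from $\Lambda$. Each gain excludes at most one multiple, so we obtain a separated sequence with $\alpha=A$. Finally, let $A\to\infty$.
\end{proof}

For $\alpha_k=k^p$ and $x_0=x_1=0$, the critical time is therefore infinite if $0<p<1$, equal to $(2\log5)/\rho$ if $p=1$, and zero if $p>1$.

\subsection{Integer gains}

From now on, $\alpha_k=k$ and $x_0=x_1=0$, so that $T^*=(2\log5)/\rho$. Fix $I$ and the mass $m>0$ of $\nu$. In the variable $z=\rme^x$, the vectors $(Y_k(\sigma_I+\nu))_{k\leq n}$ form a translate of the moment space $\MC_n$ of the interval $\exp I$.

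\begin{lemma}\label{rec}
Let $L,m>0$, and define $r_1=mL$ and $r_{k+1}=\frac L4(r_k-1/r_k)$. If $r_1,\ldots,r_n>1$, then
$$T_n\leq\frac2\rho\log(1+L)+m.$$
\end{lemma}

\begin{proof}
Take $I=[0,\log(1+L)]$. By Lemma \ref{occ}, it is enough to find a point of $\MC_n$ in each class modulo $\Z^n$. We choose its coordinates successively, in the notation of (P3), starting from $w_1=r_1$. If $w_k\geq r_k>1$, choose $c_k$ in the prescribed class and within $\frac12$ of the midpoint of its interval. Then $|p_k-\frac12|\leq1/(2w_k)<\frac12$, so the point remains interior, and
$$w_{k+1}=Lp_k(1-p_k)w_k\geq\frac L4\left(w_k-\frac1{w_k}\right)\geq r_{k+1}.$$
\end{proof}

\begin{theorem}\label{window}
Let $\alpha_k=k$ and $x_0=x_1=0$.
\begin{enumerate}
\item For every $\rho>0$,
$$T_\infty\leq\inf_{L>4}\left\{\frac2\rho\log(1+L)+\frac1{\sqrt{L(L-4)}}\right\}\leq T^*+0.88\,\rho^{-1/3}.$$
\item For $n=\lceil10\rho^{-2/3}\rceil$, we have $\meas\RC_n(T^*+0.48\,\rho^{-1/3})\to0$ as $\rho\to0$.
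\end{enumerate}
Hence the minimal time to a Haar-random point of the fiber $\T^\infty$ lies between $T^*+0.48\rho^{-1/3}$ and $T^*+0.88\rho^{-1/3}$, with probability tending to one as $\rho\to0$.
\end{theorem}

\begin{proof}
1. For $L>4$, the number $\sqrt{L/(L-4)}>1$ is a fixed point of the recursion in Lemma \ref{rec}. It equals $mL$ for $m=1/\sqrt{L(L-4)}$, and the first inequality follows from (B). For $L=4+\delta$, the expression in braces is at most
$$T^*+\frac{2\delta}{5\rho}+\frac1{2\sqrt\delta}.$$
Its minimum over $\delta>0$ is $T^*+3(40\rho)^{-1/3}$, and $3\cdot40^{-1/3}<0.88$.

\smallskip
2. Let $T=T^*+0.48\rho^{-1/3}$. By resting at $x=0$, we may assume that paths have duration exactly $T$. To a path with range $[a,b]$, attach the integers $i=\lfloor-a/\rho\rfloor$ and $j=\lfloor b/\rho\rfloor$. There are at most $(T+1)^2$ possible pairs. By Lemma \ref{occ},
$$\mu=\sigma_{[-i\rho,j\rho]}+\nu,$$
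where $\nu\geq0$ has mass $m=T-2(i+j)$ and is supported in $[-(i+1)\rho,(j+1)\rho]$. The image of this interval under the exponential has length
$$L\leq\rme^{(i+j+2)\rho}-1=5\rme^w-1,\qquad\mbox{where}\qquad w=0.24\rho^{2/3}+2\rho-\frac{\rho m}2.$$
The function $w\mapsto\log(5\rme^w-1)$ is concave, so $L/4\leq\rme^{5w/4}$.

For fixed $(i,j)$, the vector $(Y_1,\ldots,Y_n)$ lies in a fixed translate of $\MC_n$, which is a point if $m=0$. By Stirling's formula, $4^kB(k,k)\sim2\sqrt{\pi/k}$, and therefore $\left(\prod_{k\leq n}4^kB(k,k)\right)^{1/n}\sim2\sqrt{\pi\rme/n}$. Also $\frac58(n+1)(0.24\rho^{2/3}+2\rho)\to\frac32$. Using (P3) and $m\rme^{-\eta m}\leq1/(\rme\eta)$, we obtain, uniformly in $(i,j)$,
\begin{align*}
(\vol\MC_n)^{1/n}&\leq(1+o(1))\,2\sqrt{\frac{\pi\rme}n}\;\rme^{3/2}\,m\,\rme^{-\frac5{16}n\rho m}\\
&\leq(1+o(1))\,\frac{32\,\rme\sqrt\pi}{5\,n^{3/2}\rho}\ \longrightarrow\ \frac{32\,\rme\sqrt\pi}{5\cdot10^{3/2}}<0.98.
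\end{align*}
Thus $\meas\RC_n(T)\leq(T+1)^2\,0.98^n$ for small $\rho$, and this tends to zero.
\end{proof}

It remains to see how many cylinders can be steered before the critical time. For $\tau>0$, let
$$N(\tau,\rho)=\sup\{n<\infty:\ T_n\leq\tau/\rho\},$$
with $T_0=0$. For $0<\tau<2\log5$, let
$$\theta(\tau)=\max\left\{t_\Z\left([s,s\rme^{\tau/2}]\right):\ \rme^{-\tau/2}\leq s\leq1\right\}.$$
These intervals have length less than $4$. By (P4), the maximum exists and $0<\theta(\tau)<1$.

\begin{theorem}\label{number}
Let $\alpha_k=k$ and $x_0=x_1=0$, and fix $\tau>0$.
\begin{enumerate}
\item If $\tau<2\log5$, then $N(\tau,\rho)\sim\dfrac{\log(1/\rho)}{\log(1/\theta(\tau))}$ as $\rho\to0$.
\item If $\tau=2\log5$, then $\frac14\rho^{-2/3}\leq N(\tau,\rho)\leq10\rho^{-2/3}$ for all small $\rho$.
\item If $\tau>2\log5$, then $N(\tau,\rho)=\infty$ for all small $\rho$.
\end{enumerate}
\end{theorem}

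\begin{proof}
1. Write $\theta=\theta(\tau)$ and $N_0=\log\rho/\log\theta$, and fix $\varepsilon\in(0,1)$.

First let $n=\lfloor(1-\varepsilon)N_0\rfloor$. By slightly shortening a maximizing interval, we find $I\ni0$, independent of $\rho$, such that $2|I|<\tau$ and $t=t_\Z(\exp I)$ satisfies $t^{1-\varepsilon}\geq\theta^{1-\varepsilon/2}$. Then $t^n\geq\rho^{1-\varepsilon/2}$. Let $m=(\tau-2|I|)/\rho$, and let $K$ be the convex body of the vectors $(Y_k(\nu))_{k\leq n}$, where $\nu\geq0$ has mass $m$ on $I$.

For $v\in\Z^n\setminus\{0\}$, the polynomial $P_v(z)=\sum_kv_k(z^k-1)$ is nonzero, has integer coefficients, and vanishes at $1\in\exp I$. Testing with point masses and using (P4),
$$\max_K\langle v,\cdot\rangle-\min_K\langle v,\cdot\rangle\geq m\|P_v\|_{\exp I}\geq mt^n\geq(\tau-2|I|)\rho^{-\varepsilon/2}.$$
For small $\rho$ this exceeds $A_2n^2$. By (P5) and Lemma \ref{occ}, $T_n\leq\tau/\rho$.

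Now let $n=\lceil(1+\varepsilon)N_0\rceil$, and choose $\theta'\in(\theta,1)$ with $(\theta')^{1+\varepsilon}<\theta$. Then $(\theta')^n/\rho\to0$. By continuity and compactness, there are intervals $J_1,\ldots,J_l$ with $t_\Z(J_i)<\theta'$, such that each interval in the definition of $\theta$ lies in one of them. Along a path of duration at most $\tau/\rho$, the variable $\rme^x$ therefore stays in one $J_i$.

For large $n$, choose nonzero $Q_i\in\Z[z]$ of degree at most $n-1$ with $\|Q_i\|_{J_i}\leq(\theta')^{n-1}$. We have $(z-1)Q_i=P_{v_i}$ for some $v_i\in\Z^n\setminus\{0\}$. For a path staying in $J_i$,
$$|\langle v_i,Y(\mu)\rangle|=\left|\int P_{v_i}(\rme^x)\,d\mu\right|\leq\frac{C(\theta')^n}\rho,$$
with $C$ independent of $\rho$. The map $y\mapsto[\langle v_i,y\rangle]$ sends Haar measure on $\T^n$ to Haar measure on $\T$. Hence $\meas\RC_n(\tau/\rho)\leq2lC(\theta')^n/\rho\to0$, and $T_n>\tau/\rho$ for small $\rho$. Since $T_n$ is nondecreasing in $n$, this proves 1.

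\smallskip
2. The upper bound follows from item 2 of Theorem \ref{window}. For the lower bound, let $\delta=\rho^{2/3}\leq1$, and apply Lemma \ref{rec} with
$$L=4-\delta\qquad\mbox{and}\qquad m=\frac2\rho\log\frac5{5-\delta}\geq\frac2{5\sqrt\delta}.$$
The time in that lemma is then $T^*$, and $r_1^2\geq1/\delta$. As long as $r_k>1$, we have $r_{k+1}>0$ and $r_{k+1}^2\geq(1-\delta/2)r_k^2-2$. By induction,
$$r_k^2\geq\frac1\delta-\frac52(k-1)>1\qquad\mbox{for }1\leq k\leq\frac1{3\delta}.$$
So $N(\tau,\rho)\geq\lfloor\frac13\rho^{-2/3}\rfloor$.

\smallskip
3. By Theorem \ref{window}, this holds as soon as $0.88\rho^{2/3}\leq\tau-2\log5$.
\end{proof}

\begin{remark}
For $\rho=1$, Example \ref{single} gives $T_1=2\log2\approx1.39$. Theorem \ref{critical} and Theorem \ref{window} with $L=5$ give $3.21<T_\infty<4.04$. In this case, steering all the cylinders takes less than three times as long as steering the first. As $\rho\to\infty$, the choice $L=\rho$ even gives $T_\infty/T_1\to1$.
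\end{remark}

\begin{remark}
We have not determined whether $\rho^{1/3}(T_\infty-T^*)$ converges as $\rho\to0$. Also, Theorem \ref{criterion} covers clustered gains and gains of both signs, but we have not computed the critical time for them.
\end{remark}

\end{document}
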